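# Tracking the Best Policy in Online Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moves in a finite Markov decision process with known transition probabilities. An adversary changes the rewards at every step, and the agent sees only the rewards it collects. The best published guarantee for this problem holds in expectation, against one stationary policy and an oblivious adversary, and it needs a lower bound on the stationary probabilities. Assuming only that stationary policies mix in time $\tau$, we give an algorithm that competes, with high probability, with every sequence of policies made of $K$ stationary pieces. The adversary may watch the trajectory with any delay $d$. With $S$ states, $A$ actions and $T$ steps, the regret is of order

$$\sqrt{K\,(SA+\tau S+\tau\ln A)\,T\ln(eT/K)}+Te^{-d/\tau}.$$

For $K\ge3$, finite $d$ and long horizons, and under mild conditions on $S$, $A$ and $\tau$, we show that this is the minimax regret up to an absolute constant. In particular the factor $\ln(T/K)$ is necessary, and it is necessary already for multi-armed bandits.

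## 1 Introduction

We study online learning along a single trajectory of a finite Markov decision process (MDP) with known dynamics. At time $t$ the agent sees its state $x_t$, takes an action $a_t$ and collects the reward $r_t(x_t,a_t)$. The rest of the function $r_t$ stays hidden. In the standard formulation the rewards are fixed before play begins, and the benchmark is the best stationary policy. Both conventions are restrictive. When rewards change, every stationary policy may be poor, and an environment that changes may well do so in response to the agent.

This paper drops both conventions. The benchmark may consist of $K$ stationary pieces, chosen in hindsight, and $r_t$ may depend on the trajectory up to time $t-d$. The standard problem is the case $K=1$, $d=\infty$. We prove a high-probability regret bound for all $K$ and $d$, together with a lower bound. In the range of parameters given in Corollary 2, the two show that the minimax regret is

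$$\Theta\Big(\sqrt{KS(A+\tau)\,T\ln(T/K)}+Te^{-d/\tau}\Big).$$

Even-Dar et al. (2009) introduced the problem with full information and obtained $\sqrt T$ regret under uniform mixing. Dick et al. (2014) treated it by mirror descent over stationary distributions, as we do. Zhao et al. (2022) extended that approach to changing benchmark policies. These results for mixing MDPs require the whole reward function to be revealed.

Our starting point is the paper of Neu et al. (2010), who proved an $\mathcal O(T^{2/3}(\ln T)^{1/3})$ bound under bandit feedback, provided that all stationary probabilities are at least some $\beta>0$. Their journal version (Neu et al., 2014) lowers the bound to order $\sqrt{\tau^3AT\ln A\ln T/\beta}$, which is the best published result that we know of. For $K=1$ and $d=\infty$, our bound needs no $\beta$. Since $\beta\le1/S$, it is also smaller by a factor of order at least $\tau\sqrt{\ln A}$. We know of no earlier bandit result for mixing MDPs with $K>1$ or $d<\infty$.

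With a single state, the problem is that of tracking the best arm. Auer et al. (2002) solved it up to logarithmic factors, and Audibert and Bubeck (2010) gave a high-probability bound of order $\sqrt{KAT\ln(eAT/K)}$. The usual lower bound, obtained by joining $K$ static instances, is $\sqrt{KAT}$. Our construction closes this gap for adaptive adversaries and long horizons. Marinov and Zimmert (2021) used an adversary that reacts to exploration to show that an unknown $K$ is costly. We share that idea, and apply it at many scales at once to obtain the logarithm.

Two neighboring lines of work concern other models. Without mixing, the rate in communicating MDPs is $T^{2/3}$ (Dekel et al., 2014; Dai et al., 2022). In episodic MDPs the static regret is known up to logarithms, both for known transitions (Zimin and Neu, 2013) and for unknown ones (Li and Tsuchiya, 2026; Zhang, 2026). The episodic methods rely on resets.

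Section 2 defines the problem and Section 3 gives our assumption. Section 4 contains the algorithm and the results. They are proved in Section 5, apart from one lemma that is proved in the Appendix.

## 2 Problem definition

The MDP has a state space $\mathcal X$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, a transition kernel $P$ and an initial distribution $P_0$. We write $z=(x,a)$ for a state-action pair. At time $t$ the agent observes $x_t$, chooses $a_t$ and receives $r_t(z_t)\in[0,1]$. The next state is drawn from $P(\cdot|z_t)$. The agent knows $P$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Online learning with changing policies and adaptive rewards

An adversary has *delay* $d\in\{1,2,\dots,\infty\}$ if $r_t$ is a function of $z_1,\dots,z_{t-d}$ and of the adversary's private randomness. Delay $\infty$ is the oblivious case, and delay $1$ is the fully adaptive case.

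A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ over actions to each state. Let $\sigma=(\sigma_1,\dots,\sigma_T)$ be a sequence of policies, and let $p_t^\sigma$ be the law of the $t$-th state-action pair when $\sigma$ is executed from $P_0$. The value of $\sigma$ on the realized reward functions is

$$R_T^\sigma=\sum_{t=1}^T\langle p_t^\sigma,r_t\rangle .$$

The number of *pieces* of $\sigma$ is $1+|\{t:\sigma_{t+1}\ne\sigma_t\}|$. For $1\le K\le T$, the *tracking regret* is the random variable

$$L_T(K)=\sup_{\sigma\text{ with at most }K\text{ pieces}}R_T^\sigma-\sum_{t=1}^Tr_t(z_t).$$

For $d=\infty$, $\mathbb EL_T(1)$ is the regret studied by Neu et al. (2010). For finite $d$, the benchmark is evaluated on the rewards that actually occurred. This is the usual external regret, as opposed to the policy regret of Arora et al. (2012).

## 3 Assumptions

Let $P^\pi(x'|x)=\sum_a\pi(a|x)P(x'|x,a)$, and regard distributions as row vectors. We make one assumption.

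**Assumption A1.** *There is a known $\tau\ge1$ such that, for every policy $\pi$, all distributions $\nu,\nu'$ on $\mathcal X$ and all $n\ge0$,*

$$\|(\nu-\nu')(P^\pi)^n\|_1\le2e^{-n/\tau}\|\nu-\nu'\|_1 .$$

Even-Dar et al. (2009) and Neu et al. (2010) assume *one-step contraction*, that is, $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$. This implies A1. The MDPs in our lower bounds satisfy this stronger condition. Stationary probabilities are allowed to vanish.

We often use the bound $\sum_{n\ge0}e^{-n/\tau}\le2\tau$.

## 4 Tracking in online MDPs under bandit feedback

We first express the benchmark through stationary distributions and recall the estimate on which we build. The algorithm and the results follow.

### 4.1 Preliminaries

By A1, each policy $\pi$ has a unique stationary state-action distribution $\mu^\pi$. These distributions form the polytope

$$\mathcal M=\Big\{\mu\ge0:\ \sum_z\mu(z)=1,\quad\sum_a\mu(x,a)=\sum_z\mu(z)P(x|z)\ \text{ for all }x\Big\}.$$

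The *policy of* $\mu\in\mathcal M$ is $\pi(a|x)\propto\mu(x,a)$, taken uniform at states of zero mass. It satisfies $\mu^\pi=\mu$.

Put $\rho_t^\pi=\langle\mu^\pi,r_t\rangle$, and define the *variation* of a sequence of policies by

$$V(\sigma)=1+\frac12\sum_{t<T}\|\mu^{\sigma_{t+1}}-\mu^{\sigma_t}\|_1 .$$

The variation is at most the number of pieces.

**Lemma 1.** *If $\sigma$ has at most $K$ pieces, then $|R_T^\sigma-\sum_t\rho_t^{\sigma_t}|\le4\tau K$. Under one-step contraction, this difference is at most $2\tau V(\sigma)$ for every $\sigma$.*

*Proof.* The difference is at most $\sum_t\gamma_t$, where $\gamma_t=\frac12\|p_t^\sigma-\mu^{\sigma_t}\|_1$. After $n$ steps of a piece, A1 gives $\gamma_t\le2e^{-n/\tau}$. This proves the first claim. Under one-step contraction we have $\gamma_1\le1$ and

$$\gamma_{t+1}\le e^{-1/\tau}\gamma_t+\tfrac12\|\mu^{\sigma_{t+1}}-\mu^{\sigma_t}\|_1 .$$

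Summing this recursion proves the second claim. □

The upper bound is stated in terms of rewards and proved in terms of the losses $\ell_t=1-r_t$.

### 4.2 A previous result for oblivious adversaries

Neu et al. (2010) fix the policy of time $t$ some $H$ steps in advance. The agent can then compute

$$\nu_t(z)=\mathbb P[z_t=z\mid\text{history up to time }t-H]\tag{1}$$

from $z_{t-H}$, the kernel and the intervening policies. Dividing the observation by $\nu_t$ gives an unbiased estimate, and they feed the resulting action values to a bandit algorithm in each state.

We keep (1), because the estimate stays unbiased when the reward depends on the trajectory up to time $t-H$. We replace the per-state algorithms by one learner on $\mathcal M$.

### 4.3 The algorithm

Let $\Gamma=SA+\tau S+\tau\ln A$. Given a learning rate $0<\eta\le1/(8\Gamma)$, set

$$H=\min\Big\{d,\Big\lceil\tau\ln\frac1{\eta\tau}\Big\rceil\Big\},\qquad\lambda=\frac{\ln(1/\eta)}{\eta\ln(1+SA)}.$$

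Using $s\ln(1/s)\le1/e$, one checks that

$$\eta H\le\tfrac12,\qquad H\le2\tau\ln(1/\eta),\qquad e^{-H/\tau}\le\eta\tau+e^{-d/\tau}.\tag{2}$$

Time is cut into blocks $I_k=\{(k-1)H+1,\dots,kH\}$. Let $D$ be the Bregman divergence of the function $\mu\mapsto\sum_z\psi(\mu(z))$, where

$$\psi(s)=\frac1\eta(s+\eta)\ln(s+\eta)+\lambda\Big(s+\frac1{SA}\Big)\ln\Big(s+\frac1{SA}\Big).$$

The first term controls the sampling noise, and the second controls movement. The second term has the larger weight, but its shift does not shrink with $\eta$. This is why the block length does not bring a second logarithm of the horizon into the bound.

**Algorithm 1.** Choose any $\mu_1=\mu_2=\mu_3\in\mathcal M$. For $k=1,2,\dots$, do the following.

1. Throughout $I_k$, follow the policy $\pi_k$ of $\mu_k$. If $k=1$, skip the remaining steps.
2. For $t\in I_k$, compute $\nu_t$ from (1). With $0/0=0$, set
$$q_t(z)=\max\{\nu_t(z),\mu_k(z)\},\qquad\hat\ell_t(z)=\frac{\ell_t(z)\,\mathbb I\{z_t=z\}}{q_t(z)},\qquad\hat f_k=\sum_{t\in I_k}\hat\ell_t .$$
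3. With $v_k(z)=\infty$ when $\mu_k(z)=0$, set coordinatewise
$$v_k(x,a)=\frac{H\,(1+8\tau\pi_k(a|x))}{\mu_k(x,a)},\qquad b_k=\min\{\eta v_k,2H\},\qquad g_k=\min\{\hat f_k,1/\eta\}-b_k .$$
4. Set $\mu_{k+2}=\arg\min_{\mu\in\mathcal M}\{\langle\mu,g_k\rangle+D(\mu,\mu_{k+1})\}$.

Each block requires one convex program in $SA$ variables. Each $\nu_t$ requires $\mathcal O(HS^2A)$ arithmetic operations.

Several ingredients are borrowed. Tracking by mirror descent goes back to Herbster and Warmuth (2001), and shifted entropies appear in Buchbinder et al. (2014). Zimmert and Seldin (2020) use separate regularizers for noise and delay. The maximum in the denominator resembles the delay-adapted estimate of Jin et al. (2022). The bonus $b_k$ plays the same role as in Exp3.P (Auer et al., 2002).

### 4.4 Main results

**Theorem 1.** *Run Algorithm 1 against an adversary with delay $d$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all sequences of policies $\sigma$,*

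$$\sum_{t=1}^T\rho_t^{\sigma_t}-\sum_{t=1}^Tr_t(z_t)\le C\left(\frac{V(\sigma)\ln(1/\eta)+\ln(1/\delta)}\eta+\eta\Gamma T+Te^{-d/\tau}\right).$$

**Corollary 1.** *Given $K$, $T$, $d$ and $\delta$, there is an agent for which, with probability at least $1-\delta$,*

$$L_T(K)\le C\sqrt{\Gamma T\big(K\ln(eT/K)+\ln(1/\delta)\big)}+CTe^{-d/\tau}.$$

*There is also an agent for which $\mathbb EL_T(K)$ satisfies this bound without the term $\ln(1/\delta)$. Under one-step contraction, both statements extend to all benchmarks with $V(\sigma)\le K$.*

*Proof.* Take $\eta^2=(K\ln(eT/K)+\ln(1/\delta))/(\Gamma T)$. If $\eta>1/(8\Gamma)$, the bound is trivial. Otherwise $\eta^{-2}\le\Gamma T/K\le T/(\eta K)$, so $\ln(1/\eta)\le\ln(T/K)$. Apply Theorem 1 and Lemma 1, using $\tau\le1/\eta$. For the expectation, omit $\ln(1/\delta)$ from $\eta$ and integrate the tail bound of Theorem 1. □

The next theorem shows that both terms are needed.

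**Theorem 2.** *Let $S\ge4$, $\tau\ge\max\{2,\log_AS\}$ and $d<\infty$. In each of the following cases there are an MDP with $S$ states and $A$ actions that satisfies one-step contraction, and an adversary with delay $d$, such that the conclusion holds for every agent.*

*(a) If $K\ge3$ and $C\tau K/T\le\varepsilon\le(60d)^{-2}$, then*

$$\mathbb EL_T(1)\ge c\,\frac{KS(A+\tau)\ln(1/\varepsilon)}\varepsilon\qquad\text{or}\qquad\mathbb EL_T(K)\ge c\,\varepsilon T .$$

*(b) If $T\ge2d$, then $\mathbb EL_T(1)\ge Te^{-d/\tau}/4$.*

*Part (a) also holds for $S=\tau=1$, that is, for multi-armed bandits.*

Let $\mathcal L^*$ be the minimax value of $\mathbb EL_T(K)$. It is the supremum over MDPs satisfying A1, of the infimum over agents, of the supremum over adversaries with delay $d$.

**Corollary 2.** *Let $S\ge4$, $A\le2^S$, $\tau\ge\max\{2,\log_AS\}$, $K\ge3$ and $T/K\ge(CS(A+\tau)d)^8$. Then*

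$$\mathcal L^*=\Theta\Big(\sqrt{KS(A+\tau)\,T\ln(T/K)}+Te^{-d/\tau}\Big),$$

*with absolute constants. For $A$-armed bandits against fully adaptive adversaries, the minimax tracking regret is at least $c\sqrt{KAT\ln(T/K)}$ whenever $K\ge3$ and $T/K\ge(CA)^8$.*

*Proof.* Since $\ln A\le S$, Corollary 1 gives the upper bound. For the lower bounds take $\varepsilon^2=KS(A+\tau)\ln(T/K)/T$. Then $(K/T)^{1/2}\le\varepsilon\le(K/T)^{1/4}$. Hence Theorem 2(a) applies, and $\ln(1/\varepsilon)\ge\frac14\ln(T/K)$. As $L_T(K)\ge L_T(1)$, either alternative gives $\mathbb EL_T(K)\ge c\varepsilon T$. Theorem 2(b) supplies the second term. □

Part (a) also shows that tuning $\eta$ to $K$ cannot be avoided. An agent whose static regret is close to $\sqrt T$ must have tracking regret close to $K\sqrt T$ or larger, for $K$ well below $\sqrt T$. Part (b) and Corollary 1 show that a delay of order $\tau\ln T$ is necessary and sufficient for regret close to $\sqrt T$.

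For oblivious adversaries we prove optimality only up to a factor $\sqrt{\ln(eT/K)}$, for $A\le2^S$ (Section 5.5). Whether the logarithm is needed in that case is left open.

Theorem 1 follows from two propositions. Let $n=\lfloor T/H\rfloor$. We may assume $n\ge2$, since otherwise $T\le2H\le1/\eta$. Unless stated otherwise, sums over blocks run over $k=2,\dots,n$. Put $f_k=\sum_{t\in I_k}\ell_t$. For a sequence $u=(u_2,\dots,u_n)$ in $\mathcal M$, put $V(u)=1+\frac12\sum_{k=2}^{n-1}\|u_{k+1}-u_k\|_1$.

**Proposition 1.** *With probability at least $1-\delta/2$, for all $u$,*

$$\sum_k\Big(\sum_{t\in I_k}\ell_t(z_t)-\langle u_k,g_k\rangle\Big)\le\frac{6V(u)\ln(1/\eta)+11\ln(2/\delta)}\eta+C\eta\Gamma T+22Te^{-d/\tau}.$$

**Proposition 2.** *With probability at least $1-\delta/2$, for all $u$,*

$$\sum_k\langle u_k,g_k-f_k\rangle\le\frac{4V(u)\ln(1/\eta)+2\ln(2/\delta)}\eta+2\eta SAT .$$

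To obtain Theorem 1, let $u_k$ be $\mu^{\sigma_t}$ at the first time $t$ of $I_k$. Then $V(u)\le V(\sigma)$. Replacing $\mu^{\sigma_t}$ by $u_k$ inside each block changes the total loss by at most $HV(\sigma)$. The first block and the final incomplete block cost at most $2H$. Add the two propositions and use $H\le1/(2\eta)$.

## 5 Analysis

### 5.1 General tools

Let $\mathcal H_t$ be generated by the adversary's randomness and $z_1,\dots,z_t$, and put $\mathcal F_k=\mathcal H_{(k-2)H}$. Then $\mu_k$ is $\mathcal F_k$-measurable, while $g_k$ and $f_k$ are $\mathcal F_{k+2}$-measurable. For $t\in I_k$ we have $\mathcal F_k\subseteq\mathcal H_{t-H}$. Since $H\le d$, the functions $\ell_t$, $\nu_t$ and $q_t$ are all $\mathcal H_{t-H}$-measurable.

Write $m_k=\|\mu_k-\mu_{k-1}\|_1$ and $D_k=D(\mu_k,\mu_{k-1})$.

**Lemma 2.** *If $Z_k$ is $\mathcal F_{k+2}$-measurable and $\mathbb E[e^{Z_k}|\mathcal F_k]\le1$ for each $k$, then $\mathbb E\exp(\frac12\sum_kZ_k)\le1$.*

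*Proof.* By iterated conditioning, the exponential of the sum over even $k$ has mean at most one. The same holds for odd $k$. Apply the Cauchy–Schwarz inequality. □

**Lemma 3.** *For $t\in I_k$ with $k\ge2$, we have $\frac12\|\nu_t-\mu_k\|_1\le11e^{-H/\tau}+m_k/2$.*

*Proof.* Both distributions draw the action from $\pi_k$, so it suffices to compare their state marginals, which we denote by bars. Let $\omega=P(\cdot|z_{t-H})$. For some $i,j\ge0$ with $i+j=H-1$,

$$\bar\nu_t-\bar\mu_k=(\omega-\bar\mu_{k-1})(P^{\pi_{k-1}})^i(P^{\pi_k})^j+(\bar\mu_{k-1}-\bar\mu_k)(P^{\pi_k})^j .$$

By A1, the first term has norm at most $8e^{-(H-1)/\tau}\le22e^{-H/\tau}$. The second has norm at most $m_k$. □

The next lemma explains why $A$ and $\tau$ enter the bound additively. The chain remembers its state for about $\tau$ steps, but each action is drawn afresh. Put

$$\tilde\ell_t=\mathbb E[\hat\ell_t|\mathcal H_{t-H}]=\ell_t\nu_t/q_t\le\ell_t,\qquad X_k=\sum_{t\in I_k}(\hat\ell_t-\tilde\ell_t).$$

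Then, coordinatewise,

$$\mathbb E[X_k|\mathcal F_k]=0,\qquad\mathbb E[\hat f_k|\mathcal F_k]\le H,\qquad\hat f_k-H\le\hat f_k-f_k\le X_k .\tag{3}$$

**Lemma 4.** *We have $\mathbb E[X_k(z)^2|\mathcal F_k]\le v_k(z)$ for every $z$, and $\sum_{z:\mu_k(z)>0}\mu_k(z)v_k(z)\le8H\Gamma$.*

*Proof.* Fix $z=(x,a)$ with $\mu_k(z)>0$, and drop it from the notation. Each diagonal term of $X_k^2$ has conditional mean at most $\nu_t/q_t^2\le1/\mu_k$.

Let $s<t$ be in $I_k$, so that $t-H<s$. Since $\tilde\ell_s$, $\ell_s/q_s$ and $\ell_t/q_t$ are $\mathcal H_{t-H}$-measurable,

$$\mathbb E[(\hat\ell_s-\tilde\ell_s)(\hat\ell_t-\tilde\ell_t)|\mathcal H_{t-H}]=\mathbb E[\hat\ell_s|\mathcal H_{t-H}]\,\frac{\ell_t}{q_t}\,\big(\mathbb P[z_t=z|z_s=z,\mathcal H_{t-H}]-\nu_t\big).$$

The two probabilities in the last factor arise from two laws of $x_{s+1}$. Each law is followed by $t-s-1$ steps of $P^{\pi_k}$ and by the draw of $a$. By A1, they differ by at most $2e^{-(t-s-1)/\tau}\pi_k(a|x)$.

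Also $\mathbb E[\hat\ell_s|\mathcal F_k]\le1$ and $q_t\ge\mu_k$. The off-diagonal terms therefore contribute at most $2H\cdot4\tau\pi_k(a|x)/\mu_k$. This proves the first claim. The sum in the second claim is at most $H(SA+8\tau S)$. □

The last tool bounds movement by the divergences $D_k$.

**Lemma 5.** *We have $D_k\ge\lambda m_k^2/4$. Moreover, for every vector $h\ge0$,*

$$\langle\mu_k-\mu_{k+2},h\rangle\le\frac{D_{k+1}+D_{k+2}}4+4\eta\sum_z(\mu_k(z)+\eta)\,h(z)^2 .$$

*Proof.* The first claim is Pinsker's inequality for the measures $\mu_k+1/(SA)$ and $\mu_{k-1}+1/(SA)$, which have mass two.

For the second claim, the scalar divergence $\psi(s')-\psi(s)-\psi'(s)(s'-s)$ is the integral of $|s'-y|\psi''(y)$ over $y$ between $s$ and $s'$. The function $\psi''$ is decreasing. Restricting the integral to $y\le s_0$ thus bounds it below by

$$\tfrac12\psi''(s_0)\,(s'\wedge s_0-s\wedge s_0)^2 .$$

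Take $s_i=\mu_{k+i}(z)$ for $i=0,1,2$, and note that

$$(s_0-s_2)_+=(s_0-s_1\wedge s_0)+(s_1\wedge s_0-s_2\wedge s_0).$$

It follows that

$$\sum_z\psi''(\mu_k(z))\,(\mu_k(z)-\mu_{k+2}(z))_+^2\le4(D_{k+1}+D_{k+2}).$$

Finish with $yh\le\psi''y^2/16+4h^2/\psi''$ and $1/\psi''(s)\le\eta(s+\eta)$. □

### 5.2 Proof of Proposition 1

We begin with a bound that holds on every trajectory. The optimality condition in step 4 gives

$$\langle\mu_{k+2}-u_k,g_k\rangle\le D(u_k,\mu_{k+1})-D(u_k,\mu_{k+2})-D_{k+2}.$$

On $\mathcal M$, the map $D(\cdot,\mu)$ vanishes at $\mu$ and is Lipschitz in the 1-norm, with constant

$$\psi'(1)-\psi'(0)=\frac{\ln(1+1/\eta)}\eta+\lambda\ln(1+SA)\le\frac{3\ln(1/\eta)}\eta .$$

Summing over $k$, and using $D_2=D_3=0$, we obtain

$$\sum_k\langle\mu_{k+2}-u_k,g_k\rangle\le\frac{6V(u)\ln(1/\eta)}\eta-\sum_{k=2}^{n+2}D_k .\tag{4}$$

Define

$$h_k=(\min\{\hat f_k,1/\eta\}-H)_+,\qquad Y_k=\eta\sum_z(\mu_k(z)+\eta)\,h_k(z)^2 .$$

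The entries of $g_k-h_k=\min\{\hat f_k,H\}-b_k$ are at most $2H$ in absolute value. By Lemma 5,

$$\langle\mu_k-\mu_{k+2},g_k\rangle\le\tfrac14(D_{k+1}+D_{k+2})+4Y_k+2H(m_{k+1}+m_{k+2}).$$

Adding this to (4) and using $D_k\ge\lambda m_k^2/4$ yields

$$\sum_k\langle\mu_k-u_k,g_k\rangle\le\frac{6V(u)\ln(1/\eta)}\eta+4\sum_kY_k+\sum_{k=2}^{n+2}\Big(4Hm_k-\frac\lambda8m_k^2\Big).\tag{5}$$

It remains to control

$$Q_k=\sum_{t\in I_k}\ell_t(z_t)-\langle\mu_k,g_k\rangle+4Y_k .$$

*Range of $Q_k$.* Since $q_t\ge\mu_k$, we have $\langle\mu_k,\hat f_k\rangle\le\sum_{t\in I_k}\ell_t(z_t)\le H$. Next, $\eta h_k\le1$ and $\eta h_k^2\le\hat f_k$, and $h_k$ has at most $H$ nonzero entries. Hence $Y_k\le2H$. Together with $0\le b_k\le2H$, this gives $0\le Q_k\le11H$.

*Mean of $Q_k$.* Write

$$Q_k=\sum_{t\in I_k}\ell_t(z_t)\Big(1-\frac{\mu_k(z_t)}{q_t(z_t)}\Big)+\langle\mu_k,(\hat f_k-1/\eta)_+\rangle+\langle\mu_k,b_k\rangle+4Y_k .$$

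We bound the means of the four terms given $\mathcal F_k$.

- Given $\mathcal H_{t-H}$, the $t$-th summand has mean at most $\sum_z(\nu_t(z)-\mu_k(z))_+=\frac12\|\nu_t-\mu_k\|_1$. Lemma 3 bounds this quantity.
- By (2) and (3), $(\hat f_k-1/\eta)_+\le(X_k-\frac1{2\eta})_+\le\eta X_k^2/2$. By Lemma 4, the second term contributes at most $4\eta H\Gamma$.
- By Lemma 4, the third term is at most $8\eta H\Gamma$.
- By (3), $h_k\le|X_k|$. Thus $Y_k\le\eta\langle\mu_k,X_k^2\rangle+\eta\sum_z\hat f_k(z)$, which has mean at most $9\eta H\Gamma$.

Therefore

$$\mathbb E[Q_k|\mathcal F_k]\le11He^{-H/\tau}+Hm_k/2+48\eta H\Gamma .$$

*Concentration.* Since $e^y\le1+2y$ on $[0,1]$, Lemma 2 applies to $Z_k=(Q_k-2\mathbb E[Q_k|\mathcal F_k])/(11H)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_kQ_k\le22Te^{-H/\tau}+H\sum_km_k+96\eta\Gamma T+22H\ln(2/\delta).\tag{6}$$

Add (5) and (6). The terms $Y_k$ cancel. By (2), the terms containing $m_k$ total at most

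$$\sum_{k=2}^{n+2}\Big(5Hm_k-\frac\lambda8m_k^2\Big)\le\frac{50(n+1)H^2}\lambda\le\frac{100HT}\lambda\le200\,\eta T\tau\ln(1+SA)\le C\eta\Gamma T .$$

Applying (2) to the remaining terms completes the proof. □

### 5.3 Proof of Proposition 2

We first show that, for every $z$,

$$\mathbb E\big[e^{\eta(g_k(z)-f_k(z))}\,\big|\,\mathcal F_k\big]\le1 .\tag{7}$$

Let $Z=\min\{\eta\hat f_k(z),1\}-\eta f_k(z)$. By (3), $Z\le\min\{\eta X_k(z),1\}$. The inequality $e^{\min\{y,1\}}\le1+y+y^2$ and Lemma 4 give

$$\mathbb E[e^Z|\mathcal F_k]\le1+\eta^2v_k(z).$$

Also $e^Z\le1+2\eta\hat f_k(z)$, so $\mathbb E[e^Z|\mathcal F_k]\le1+2\eta H$. The smaller of these two bounds is at most $e^{\eta b_k(z)}$, which proves (7).

For a fixed sequence of pairs $\zeta=(\zeta_2,\dots,\zeta_n)$, let $s(\zeta)$ be its number of changes. By (7) and Lemma 2,

$$\mathbb E\sum_\zeta\eta^{2s(\zeta)}\exp\Big(\frac\eta2\sum_k(g_k-f_k)(\zeta_k)\Big)\le\sum_\zeta\eta^{2s(\zeta)}\le SA\,(1+SA\eta^2)^n .$$

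Hence, with probability at least $1-\delta/2$, every $\zeta$ satisfies

$$\sum_k(g_k-f_k)(\zeta_k)\le\frac{4s(\zeta)\ln(1/\eta)+2\ln(2SA/\delta)}\eta+2\eta SAT .\tag{8}$$

Given $u$, couple its consecutive terms maximally. This produces a random sequence $\zeta$ with marginals $u_k$ and with $V(u)-1$ changes on average. Average (8) over this sequence and use $SA\le1/\eta$. □

### 5.4 Proof of Theorem 2

**Part (b).** Let $P_0$ be uniform. Whatever the action, let the state stay in place with probability $e^{-1/\tau}$ and otherwise be redrawn uniformly. Set $r_t=0$ for $t\le d$, and $r_t(x,a)=\mathbb I\{x\ne x_{t-d}\}$ afterwards.

For $t>d$, every benchmark earns $1-1/S$, while the agent earns $(1-e^{-d/\tau})(1-1/S)$ in expectation. The expected regret is $(T-d)(1-1/S)e^{-d/\tau}\ge Te^{-d/\tau}/4$.

**Part (a): the MDP.** We use a tree, as Jaksch et al. (2010) do. Let $p=1/\tau$ and $N=\lfloor(S-1)/3\rfloor\ge S/6$. Take a rooted tree with leaves $y_0,\dots,y_N$ and depth at most $\lceil\log_AS\rceil\le\tau+1$, in which each internal node has between $2$ and $A$ children. It has at most $N$ internal nodes. Add states $y_1',\dots,y_N'$. Any remaining states are unreachable and lead to the root.

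The process starts at the root. From every state of the construction it returns to the root with probability $p$. The remaining probability is assigned as follows.

- At an internal node, the process moves to the child selected by the action.
- At $y_i$ with $i\ge1$, it moves to $y_i'$ with probability $p$ and stays with probability $1-2p$.
- At $y_0$ and at each $y_i'$, it stays.

The common return to the root gives one-step contraction with factor $1-p\le e^{-1/\tau}$. A policy that steers to $y_i$, with $i\ge1$, gives equal stationary mass to $y_i$ and $y_i'$. This mass is at least $\frac12(1-p)^{\tau+1}\ge1/16$.

**Two embedded games.** Group time into *rounds* of $w$ steps. There are $M$ *arms*, and in round $k$ arm $i$ has a *coin* $\xi_{k,i}\in\{-1,1\}$. In each round the agent *observes* some arms and *holds* at most one arm $i_k$. If it holds none, we put $\xi_{k,i_k}=0$.

*Game I* has $w=1$ and $M=NA$. The arms are the pairs $(y_j',a)$. The reward at arm $i$ is $\frac12+\frac14\xi_{k,i}$, and it is $\frac12$ at all other pairs. The agent holds and observes the arm that it plays, if any.

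*Game II* has $w=\lfloor\tau\rfloor$ and $M=N$. It uses potential-based shaping (Ng et al., 1999). Let round $k$ start at time $t_k$. Within this round, for $t_k\le t\le t_k+w$, put $\phi_t(y_i')=(t_k+w-t)\,\xi_{k,i}$ and let $\phi_t$ vanish at all other states. The rewards of the round are

$$r_t(x,a)=\frac12+\frac14\Big(\phi_t(x)-\sum_{x'}P(x'|x,a)\,\phi_{t+1}(x')\Big).$$

With $s=t_k+w-t-1$, the bracket equals $(1+ps)\xi_{k,i}$ at $y_i'$, equals $-ps\,\xi_{k,i}$ at $y_i$, and vanishes elsewhere. Thus $r_t\in[0,1]$. The agent observes arm $i$ if it visits $y_i$ or $y_i'$ during the round. It holds arm $i$ if $x_{t_k}=y_i'$.

Both games have the following four properties.

**(G1)** The rewards seen depend only on the coins of the observed arms. Whether arm $i$ is observed in round $k$ does not depend on $\xi_{k,i}$. Indeed, no reward involves that coin before the arm is first visited.

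**(G2)** The agent's expected reward in round $k$ is $\frac w2+\frac w4\mathbb E\xi_{k,i_k}$. In Game II this holds because the potentials telescope in expectation, whatever the agent does within the round.

**(G3)** For each arm $i$ there is a policy whose values $\rho_t$ sum over round $k$ to $\frac w2+\frac w4\kappa_i\xi_{k,i}$, with a constant $\kappa_i\ge1/16$. In Game II this is the same telescoping from a stationary start. The *neutral* policy, which steers to $y_0$, has $\rho_t=1/2$ and total value $T/2$.

**(G4)** There is a lag $l$, equal to $0$ in Game I and to $2$ in Game II, with the following property. Once the agent observes arm $i$ in round $k$, it holds arm $i$ in round $k+l$ with conditional probability at least $1/32$.

To check (G4) in Game II, let $s\in[\tau,2\tau]$ be the time from the first visit to the start of round $k+2$. Actions have no effect at $y_i$ and $y_i'$. The probability in question is therefore at least

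$$(1-p)^s-(1-2p)^s\ge(1-p)^{2\tau}(1-e^{-1})\ge1/32 .$$

We choose the game with the larger value of $Mw$, so that $Mw\ge S(A+\tau)/18$.

**The adversary.** Split the horizon into $B=\lfloor(K-1)/2\rfloor\ge K/4$ *segments* of $n=\lfloor T/(Bw)\rfloor$ rounds. Leftover steps have reward $1/2$. Put

$$J=\lceil\log_4\varepsilon^{-1/2}\rceil,\qquad\varepsilon_j=4^{J-j}\varepsilon\quad(1\le j\le J).$$

Then $\varepsilon_j\le\sqrt\varepsilon\le1/(20(d+2))$. At the start of each segment, every arm begins a fresh sequence of *runs*, governed by the following rules.

1. A run has $J$ hidden signs, each positive with probability $1/4$. It is also *marked* with probability $1/M$. All these variables are independent and are drawn in advance. The run begins with a *test* at level $1$.
2. During a test at level $j$, the arm's coins are drawn independently, with mean $\varepsilon_j$ times the $j$-th sign of the run.
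3. Let $W$ be the sum of the coins of the test that have been observed. The test is *triggered* when $|W|$ first reaches or exceeds $1/(20\varepsilon_j)$. It continues for $d+1$ further rounds and then ends.
4. If the sign was positive and $j<J$, the run moves to a test at level $j+1$. Otherwise a new run begins.

The wait in rule 3 ensures that this adversary has delay $d$.

Call a run *lucky* if it is marked and all its signs are positive. A run reaches level $j$ with probability at most $4^{1-j}$, and completing a test there costs the agent about $1/\varepsilon_j$. All $J$ levels thus cost about the same on average. The benchmark, however, can follow a lucky run through all its levels with only two switches.

Define the *cost* of a segment as $-\mathbb E\sum_k\xi_{k,i_k}$. Define its *gain* as the expected sum of the coin means during the lucky run that starts first. Ties are broken by the index of the arm, and the sum is zero if there is no lucky run.

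**Lemma 6.** *In each segment the cost and the gain are nonnegative. Moreover, the cost is at least $cJM/\varepsilon$ or the gain is at least $\varepsilon n/33$.*

The proof is in Appendix A.

**Conclusion.** At least half of the segments satisfy the same alternative of Lemma 6. Suppose it is the first. Comparing with the neutral policy and using (G2), we get

$$\mathbb EL_T(1)\ge\frac B2\cdot\frac w4\cdot\frac{cJM}\varepsilon\ge c\,\frac{KS(A+\tau)\ln(1/\varepsilon)}\varepsilon .$$

Suppose it is the second. Let $\sigma$ follow the arm of the first lucky run of each segment while that run lasts, and let it be neutral at other times. It has at most $2B+1\le K$ pieces. Given all signs and marks, the policy that it uses in a round is decided before the coins of that round are drawn. So in expectation these coins may be replaced by their means. By (G2), (G3), Lemma 1 and the nonnegativity of the costs,

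$$\mathbb EL_T(K)\ge\frac B2\cdot\frac w{64}\cdot\frac{\varepsilon n}{33}-4\tau K\ge c\,\varepsilon T .$$

The last step uses $Bwn\ge T/2$ and $\varepsilon T\ge C\tau K$.

For $S=\tau=1$, use Game I with one neutral action and with the other $M=A-1$ actions as arms. Properties (G1)–(G4) are immediate, and the rest of the proof is unchanged. □

### 5.5 A lower bound for oblivious adversaries

The argument of Auer et al. (2002), applied to the same games, gives the following.

**Proposition 3.** *Let $S\ge C$, $\tau\ge\max\{2,\log_AS\}$ and $T\ge CKS(A+\tau)$. In the MDP of Section 5.4, an oblivious adversary forces $\mathbb EL_T(K)\ge c\sqrt{KS(A+\tau)T}$.*

*Proof.* Use $K$ segments of $n=\lfloor T/(Kw)\rfloor$ rounds. The hypotheses give $n\ge M\ge64$. In each segment, one uniformly chosen arm has coins of mean $\varepsilon=\frac1{64}\sqrt{M/n}$, and all other coins are fair.

Fix a segment. Let $N_i$ and $O_i$ count the rounds in which arm $i$ is held and observed, respectively. Let $\mathbb E_i$ refer to the case where arm $i$ is chosen, and $\mathbb E_0$ to the case where all coins of the segment are fair.

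Observing a further arm within a round requires a return to the root. Hence $\sum_i\mathbb E_0O_i\le(1+wp)n\le2n$. Each observed coin of arm $i$ contributes relative entropy at most $\varepsilon^2$, so Pinsker's inequality gives

$$\mathbb E_iN_i\le\mathbb E_0N_i+n\varepsilon\sqrt{\mathbb E_0O_i/2}.$$

The average of the right side over $i$ is at most $n/M+n/64\le n/32$. By (G2), (G3) and Lemma 1,

$$\mathbb EL_T(K)\ge K\cdot\frac{w\varepsilon}4\Big(\frac n{16}-\frac n{32}\Big)-4\tau K\ge c\sqrt{KMwT}.$$

The claim follows from $Mw\ge S(A+\tau)/18$. □

## A Proof of Lemma 6

Fix a segment and number its rounds $1,\dots,n$. Let $\mathcal G_k$ be generated by:

- everything that happened before the segment;
- the trajectory up to and including the first action of round $k$;
- the coins observed before round $k$;
- the signs of the tests, and the marks of the runs, that ended before round $k$.

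Let $\mathcal G_k^+$ contain, in addition, all signs and marks. The held arm $i_k$ is $\mathcal G_k$-measurable. So are the level, the sum $W$ and the trigger status of every current test.

**The current signs stay hidden.** Consider a current test at level $j$. By (G1) and Bayes' rule, the odds that its sign is positive, given $\mathcal G_k$, are

$$\frac13\Big(\frac{1+\varepsilon_j}{1-\varepsilon_j}\Big)^W .$$

Throughout the test, $|W|\le1/(20\varepsilon_j)+d+2\le1/(10\varepsilon_j)$. Since $\ln\frac{1+\varepsilon_j}{1-\varepsilon_j}\le3\varepsilon_j$, the odds lie between $e^{-0.3}/3$ and $e^{0.3}/3$. Therefore

$$\frac16\le\mathbb P[\text{the sign is positive}\mid\mathcal G_k]\le\frac13 .\tag{9}$$

The later signs and the marks of the current runs have influenced nothing so far. Given $\mathcal G_k$ and the current signs, they remain independent, with their original laws.

**The cost of triggering tests.** Let $N_j$ count the rounds in which the agent holds an arm at level $j$. By (9), the coin of such an arm has conditional mean at most $-\varepsilon_j/3$. Hence

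$$\text{cost}\ge\frac13\sum_j\varepsilon_j\,\mathbb EN_j\ge0 .$$

Let $O_j$ count the pairs $(k,i)$ with $k\le n-2$ such that arm $i$ begins round $k$ in an untriggered test at level $j$ and is observed in that round. That test is still in force in round $k+l$, because $d+1\ge2$. So (G4) gives $\mathbb EN_j\ge\mathbb EO_j/32$.

Let $F_j$ count the tests at level $j$ that are triggered by round $n-2$. Consider the sum of $W^2$ over all tests at level $j$, each stopped at its trigger or at the end of round $n-2$. This sum is at least $F_j/(20\varepsilon_j)^2$.

The sum changes only at the observations counted by $O_j$. By (G1), given $\mathcal G_k^+$ and such an observation, its expected increment is at most $1+2|W|\varepsilon_j\le2$. Thus $\mathbb EO_j\ge\mathbb EF_j/(800\varepsilon_j^2)$. Combining these bounds gives

$$\text{cost}\ge c\sum_{j=1}^J\frac{\mathbb EF_j}{\varepsilon_j}.\tag{10}$$

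**Counting runs.** Let $U$ be the number of runs that start in the segment, and let $\Lambda$ be the expected number of lucky runs among them. Whether a given run starts is independent of its own signs and mark. Consequently

$$\Lambda=4^{-J}\,\mathbb EU/M,$$

and the expected number of started runs whose first $j-1$ signs are positive is $4^{1-j}\,\mathbb EU$.

Apart from the last run of each arm, every such run ends within the segment. It then contains a test at level $j$ that was triggered by round $n-2$. Hence $\mathbb EF_j\ge4^{1-j}\,\mathbb EU-M$. Substituting this and $1/\varepsilon_j=4^{j-J}/\varepsilon$ into (10), we obtain

$$\text{cost}\ge\frac{cM}\varepsilon\Big(4J\Lambda-\frac43\Big).$$

If $\Lambda\ge1/2$, the bracket is at least $2J/3$, and the first alternative of the lemma holds.

**The gain when lucky runs are rare.** The gain is nonnegative because all coin means in a lucky run are positive. Suppose now that $\Lambda<1/2$. Let $E_k\in\mathcal G_k$ be the event that no lucky run has ended before round $k$. By Markov's inequality, $\mathbb P[E_k]\ge1/2$.

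Let $E_{k,i}$ be the event that the current run of arm $i$ is lucky and that the current runs of all other arms are unmarked. These events are disjoint for different $i$. On $E_k\cap E_{k,i}$, the current run of arm $i$ is the first lucky run.

If arm $i$ is at level $j$, then (9) gives

$$\mathbb P[E_{k,i}\mid\mathcal G_k]\ge\frac16\cdot4^{j-J}\cdot\frac1M\Big(1-\frac1M\Big)^{M-1}\ge\frac{\varepsilon}{6eM\varepsilon_j}.$$

On this event the coin of arm $i$ has mean $\varepsilon_j$. Summing over the $M$ arms shows that round $k$ contributes at least $\mathbb P[E_k]\,\varepsilon/(6e)\ge\varepsilon/33$ to the gain. Summing over the $n$ rounds gives the second alternative. □
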